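# Estimating the Worst-Case g-Leakage Gap between Black-Box Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box estimators of $g$-leakage evaluate a system against one adversary, fixed in advance. We study how to compare a system with a reference system against all adversaries at once. For a fixed prior, the *leakage gap* is the largest amount by which the $g$-vulnerability of the system exceeds that of the reference, over all gain functions with values in $[0,1]$. It is a weighted Le Cam deficiency, and it vanishes exactly when the system refines the reference on the support of the prior.

Suppose that we can sample the prior and run both systems on chosen secrets, and that each has at most $N$ observables. We show that $\tilde O(N^2/\varepsilon^2)$ runs estimate the gap to additive error $\varepsilon$, whatever the number of secrets. A polynomial-time estimator uses $O(N^2\log N/\varepsilon^4)$ runs.

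For $\varepsilon\le c/\log^4N$, the first bound is optimal up to logarithmic factors. This holds even if the reference is known, the runs are adaptive, and we only need to distinguish exact refinement from a gap of $\varepsilon$. Moreover, for each $\gamma\in(0,1)$ there is a constant $\varepsilon>0$ for which this test needs $N^{2-\gamma}$ runs when $N$ is large.

**Keywords:** $g$-vulnerability; refinement; black-box estimation; Le Cam deficiency.

## 1 Introduction

Quantitative information flow (QIF) describes a system as a channel from secrets to observables, and an adversary by a gain function $g$ [3]. If the channel cannot be computed, its leakage has to be inferred from executions. This was first done by counting frequencies [10], and later by training classifiers [12].

Romanelli, Chatzikokolakis, Palamidessi and Piantanida [23] extended the learning approach to any given $g$. For $N$ observables, $k$ guesses and gains in $[0,1]$, their bound shows that $O(N\log k/\varepsilon^2)$ samples suffice. The number of secrets plays no role, which matters when the secret is a 128-bit password.

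A designer, however, rarely knows $g$. The secret may also be correlated with other sensitive data in unforeseen ways. This is the Dalenius scenario [8], which [23] names as a direction for further work. Since most systems are meant to reveal something, the designer's question is comparative: *does the implementation $D$ give any adversary more than the specification $C$ does?*

In the white-box setting, QIF answers with the refinement order. Under a prior of full support, no adversary prefers $D$ to $C$ exactly when $D=CR$ for some channel $R$ [6, 19]. Such an $R$ is a simulator: it produces the output of the implementation from that of the specification.

The existing black-box methods do not scale to this question. Those of [12, 23] handle one gain function at a time, and a gain function has a free parameter for every guess and secret. The frequentist method estimates a row of the channel for every secret.

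We show that the question can be answered, up to additive error, at a cost independent of the number of secrets. For small errors we determine that cost up to logarithmic factors.

| Symbol | Description |
|---|---|
| $\mathcal X,\ \pi$ | secrets and their prior |
| $C,\ \mathcal Y$ | reference channel and its observables |
| $D,\ \mathcal Z$ | channel under test and its observables |
| $\mathcal W,\ k$ | set of guesses and its size |
| $\mathcal H$ | finite class of attacks $h:\mathcal Z\to\mathcal W$ |
| $R$ | simulator, a channel with input $\mathcal Y$ |
| $\Delta,\ \Delta_k,\ \Delta_{\mathcal H}$ | leakage gaps |

*Table 1: Notation.*

### 1.1 Our contribution

Throughout, the prior is fixed and can be sampled, gains lie in $[0,1]$, errors are additive, and the systems can be run on chosen secrets. A tilde hides powers of $\log(|\mathcal Y||\mathcal Z|/\varepsilon)$.

- We estimate the leakage gap with $\tilde O(|\mathcal Y||\mathcal Z|/\varepsilon^2)$ runs, or in polynomial time with $\tilde O(|\mathcal Y||\mathcal Z|/\varepsilon^4)$ runs (Theorems 3.1 and 3.2).
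- For $\varepsilon\le c/\log^4(|\mathcal Y||\mathcal Z|)$, we prove a matching worst-case lower bound of $\tilde\Omega(|\mathcal Y||\mathcal Z|/\varepsilon^2)$. It applies even to testing exact refinement of a known reference (Theorem 4.1).
- In that range of $\varepsilon$, we obtain the price of not knowing the adversary. With $N$ observables and $2\le k\le N$ guesses, a known $g$ costs $O(N\log k/\varepsilon^2)$ runs, and the worst $g$ costs $\tilde\Theta(Nk/\varepsilon^2)$ (Corollary 4.2).
- We show that testing refinement needs $N^{2-\gamma}$ runs, for large $N$, already at a constant accuracy depending only on $\gamma$ (Theorem 4.3).

### 1.2 Related work

Refinement is Blackwell's order on experiments [6], developed for QIF in [3, 19]. Its quantitative form is Le Cam's deficiency [16], whose prior-weighted version is treated in [24, 26]. For known channels, both can be computed by convex programming [11, 26]. Akdemir [2] estimates deficiencies from data using parametric simulators and a proxy for total variation. The resulting guarantees are conditional on these two approximations.

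The closest statistical results concern special references. If $C$ has a single observable, refinement means that all rows of $D$ are equal. Levi, Ron and Rubinfeld [18] showed that this can be tested at a cost independent of the number of rows when rows can be chosen, but not when they are sampled. Diakonikolas and Kane [13] obtained the optimal cost, which is of order $|\mathcal Z|^{2/3}$ at fixed accuracy.

With that reference and two equiprobable secrets, the gap is half a total variation distance. Estimating it at fixed accuracy costs $\Theta(|\mathcal Z|/\log|\mathcal Z|)$ samples [25, 15]. If $C$ is deterministic, refinement is a conditional independence property [9]. For general references, we know of no earlier upper bound independent of $|\mathcal X|$, and no lower bound superlinear in the number of observables for chosen-secret access.

We borrow several techniques.

- Theorem 3.2 uses the antithetic multilevel Monte Carlo estimator for nested expectations (see [14]) and a self-normalized inequality in the style of [5].
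- Theorem 4.1 uses moment matching [17], which was applied to convex null hypotheses in [7]. Hiding structure behind a Hadamard transform is familiar from Forrelation [1].
- Theorem 4.3 uses routing networks, as in probabilistically checkable proofs [21], and the rarity of multiple collisions [22]. Its statement has the same form as the lower bound of [4] for maximum matching, but the access model and the construction differ.

## 2 Preliminaries

### 2.1 Quantitative information flow

All sets are finite unless stated otherwise. A channel is a row-stochastic matrix, and $C_x$ is row $x$ of $C$. We identify a function with its deterministic channel. For $g:\mathcal W\times\mathcal X\to[0,1]$, the posterior $g$-vulnerability is
$$V_g(\pi,C)=\sum_y\max_w\sum_x\pi_xC_{xy}\,g(w,x).$$
Define the *leakage gaps*
$$\Delta_k=\max_{g:\,|\mathcal W|=k}\big(V_g(\pi,D)-V_g(\pi,C)\big),\qquad \Delta=\sup_k\Delta_k .$$
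The prior vulnerability cancels, so these are also differences of additive leakages.

The gaps cover Dalenius adversaries. Let $S$ be correlated with the secret $X$ and independent of the outputs given $X$. A gain function $g$ on $S$ then acts as the gain function $\mathbb E[g(w,S)\mid X=x]$ on $X$.

As in [23], we may restrict the attacks on $D$ to a finite class $\mathcal H$. With $Z$ the output of $D$ on $X\sim\pi$, put
$$\Delta_{\mathcal H}=\max_g\max_{h\in\mathcal H}\big(\mathbb E\,g(h(Z),X)-V_g(\pi,C)\big).$$
Taking $\mathcal H=\mathcal W^{\mathcal Z}$ gives $\Delta_k$. For a channel $R$ from $\mathcal Y$ to $\mathcal W$, let
$$F(R,h)=\sum_x\pi_x\,\|(CR)_x-(Dh)_x\|_1 .$$
The following is a form of the classical randomization criterion [16, 24]. Appendix A includes a proof.

**Lemma 2.1.** *We have $2\Delta_{\mathcal H}=\max_{h\in\mathcal H}\min_RF(R,h)$. Moreover, $\Delta=\Delta_{\{\mathrm{id}\}}$ with $\mathcal W=\mathcal Z$, and $\Delta_k=\Delta$ for $k\ge|\mathcal Z|$. In particular,*
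$$2\Delta\ \ge\ \sum_z\ \inf_{\rho\ge0}\ \sum_x\pi_x\,|(C\rho)_x-D_{xz}|,\tag{1}$$
*where $\rho$ ranges over nonnegative vectors indexed by $\mathcal Y$.*

### 2.2 Black-box access

A *run* submits a secret to $C$ or $D$ and receives an independent output. An *estimator of accuracy $\varepsilon$* can sample $\pi$ and run both channels. It must have error at most $\varepsilon$ with probability at least $2/3$.

For lower bounds we consider an easier task. An *$\varepsilon$-tester* knows $\pi$ and $C$, and runs $D$ adaptively. It must accept if $\Delta=0$ and reject if $\Delta\ge\varepsilon$, each with probability at least $2/3$. An estimator of accuracy $\varepsilon/3$ gives an $\varepsilon$-tester. Cost always means the worst-case number of runs.

The other access model of [23], in which a third party supplies i.i.d. pairs, cannot give a cost independent of $|\mathcal X|$. This is the birthday obstruction known from [18]. Take $|\mathcal Y|=1$ and a uniform prior. A fair coin has $\Delta=0$, while a random function $\mathcal X\to\{0,1\}$ typically has $\Delta$ close to $1/2$. The two look the same until some secret repeats.

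## 3 Learning the leakage gap: statistical bounds

### 3.1 Main definitions

A *paired run* on $x$ returns independent outputs $y\sim C_x$ and $z\sim D_x$. It determines the vector
$$U(R,h)=R_y-\mathbf 1_{h(z)}\in\mathbb R^k,$$
where $\mathbf 1_w$ is a standard basis vector. This vector has mean $(CR)_x-(Dh)_x$ and satisfies $\|U\|_2^2\le2$. By Cauchy–Schwarz, the average $\bar U_s$ of $s$ paired runs on $x$ satisfies
$$\mathbb E\,\big\|\bar U_s-\big((CR)_x-(Dh)_x\big)\big\|_1\le\sqrt{2k/s}.\tag{2}$$

### 3.2 A linear-programming estimator

Draw $x_1,\dots,x_m$ from $\pi$ and make $s$ paired runs on each. Let $\hat C_i$ and $\hat D_i$ be the empirical rows. Return the value of the linear program
$$\hat\Delta=\min_R\frac1{2m}\sum_{i=1}^m\|\hat C_iR-\hat D_i\|_1 .$$

**Theorem 3.1.** *With $m=\lceil2(|\mathcal Y|\ln|\mathcal Z|+3)/\varepsilon^2\rceil$ and $s=\lceil72|\mathcal Z|/\varepsilon^2\rceil$, this is an estimator of $\Delta$ of accuracy $\varepsilon$.*

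The proof, in Appendix B.1, needs no uniform convergence over gain functions. One optimal simulator bounds $\hat\Delta$ from above, and one optimal gain function bounds it from below.

### 3.3 Sample complexity

This estimator pays $\varepsilon^{-2}$ twice, in the number of secrets and in the runs per secret. We avoid that by examining many secrets coarsely and few secrets finely.

**Algorithm 1** (multilevel estimator)

1. Let $J$ be the least integer with $2^J\ge8k/\varepsilon^2$. Put $G=\lceil2k/\varepsilon\rceil$ and
$$t=\ln\big(9(J+1)\,k\,|\mathcal H|\,(G+1)^{|\mathcal Y|}\big).$$
Let $n$ be the least multiple of $2^J$ that is at least $104(J+1)^2kt/\varepsilon^2$.
2. For each level $j=0,\dots,J$, draw $n/2^j$ fresh secrets from $\pi$ and make $2^j$ paired runs on each.
3. For a secret of level $0$, put $\psi_w=|U_w|$. For a secret of level $j\ge1$, let $U'$ and $U''$ be the averages over the two halves of its runs, and put
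$$\psi_w=\tfrac12\big(|U'_w+U''_w|-|U'_w|-|U''_w|\big).$$
4. Let $\hat F(R,h)$ be the sum, over the levels, of the average of $\sum_w\psi_w$ within the level.
5. Return $\frac12\max_{h\in\mathcal H}\min_R\hat F(R,h)$, where $R$ ranges over channels whose entries are multiples of $1/G$.

**Theorem 3.2.** *For $k\ge2$ and $0<\varepsilon\le1/2$, Algorithm 1 estimates $\Delta_{\mathcal H}$ with accuracy $\varepsilon$ using*
$$O\!\Big(\frac{k}{\varepsilon^2}\Big(|\mathcal Y|\ln\frac k\varepsilon+\ln|\mathcal H|\Big)\ln^3\frac k\varepsilon\Big)$$
*runs. In particular, $\Delta$ can be estimated with $O\big(|\mathcal Y||\mathcal Z|\,\varepsilon^{-2}\ln^4(|\mathcal Z|/\varepsilon)\big)$ runs, and $\Delta_k$ with $O\big(k(|\mathcal Y|+|\mathcal Z|)\,\varepsilon^{-2}\ln^4(k/\varepsilon)\big)$ runs.*

The proof is in Appendix B.2. It uses the outputs of $D$ only through the values $h(z)$. The bound for $\Delta_{\mathcal H}$ therefore also holds for continuous observables $\mathcal Z$, such as power traces, and a finite class of measurable attacks.

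## 4 From hidden computations to lower bounds

By (1), refinement requires every column of $D$ to lie in the cone spanned by the columns of $C$. We design $C$ so that membership in this cone verifies a computation.

On most secrets $D$ has a fixed, known row. These secrets force the simulator to follow the computation without revealing its intermediate values. The columns of $D$ hold many independent instances, and the tester cannot choose which instance a run will concern.

### 4.1 Small error: the Hadamard transform

**Theorem 4.1.** *There is a universal $c>0$ with the following property. Let $a\ge8$, $b\ge2$ and $0<\varepsilon\le c/\ln^4(ab)$. Then there is a channel $C$ with at most $a$ secrets and at most $a$ observables such that, under the uniform prior, every $\varepsilon$-tester for channels $D$ with at most $b$ observables needs at least*
$$\frac{c\,ab}{\varepsilon^2\ln^8(ab)}$$
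*runs.*

**Corollary 4.2.** *Let $N\ge8$, $2\le k\le N$ and $0<\varepsilon\le c'/\ln^4N$, for a universal $c'>0$. The worst-case cost of estimating $\Delta_k$ with accuracy $\varepsilon$, over all priors and all pairs of channels with at most $N$ observables, is $\tilde\Theta(Nk/\varepsilon^2)$.*

The upper bound in the corollary is Theorem 3.2. For the lower bound, take $a=N$ and $b=k$, so that $\Delta_k=\Delta$.

*Parameters.* Let $d$ be the largest integer with $2(d+1)2^d\le a$. Put
$$K=2^d,\qquad B=\lfloor b/2\rfloor,\qquad L=\lceil\log_2(KB)\rceil+10,$$
$$\Lambda=5\sqrt L,\qquad \kappa=480\,\Lambda L^3\varepsilon .$$
If $c$ is small enough, then $\kappa\le1/(4\Lambda)$.

*The reference.* Index $\mathbb R^K$ by $\{0,1\}^d$. Let $\Phi_j$ apply $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to bit $j$. Each $\Phi_j$ is symmetric and orthogonal, and $\Phi=\Phi_d\cdots\Phi_1$ has entries $\pm K^{-1/2}$.

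For $r=(r^0,\dots,r^d)\in\mathbb R^{(d+1)K}$, consider the coordinates of
$$r^1-\kappa\Phi_1r^0,\qquad r^j-\Phi_jr^{j-1}\ \ (2\le j\le d),\qquad r^d.\tag{3}$$
These are $(d+1)K$ linear forms, each with coefficient vector of $\ell_1$ norm in $[1,3]$. Normalize each to norm $1$, and let $A$ be the resulting matrix. Every column of $A$ has at most three nonzero entries.

There is one secret for each row $x$ of $A$ and one for each column $v$. The observables are the pairs $(v,\pm)$, and
$$C_{x,(v,\pm)}=\max(\pm A_{xv},0),\qquad C_{v,(v,\pm)}=\tfrac12,$$
with all other entries zero. The $K$ secrets belonging to the last block of (3) are called *visible*.

*The system under test.* For $\xi\in\mathbb R^K$, let $\theta(\xi)\in\mathbb R^{\mathcal X}$ equal $\kappa\Phi\xi$ on the visible secrets and $0$ elsewhere. Given $\xi_1,\dots,\xi_B$, define
$$D_{x,(i,\tau)}=\frac{1+\tau\,\theta_x(\xi_i)}{2B},\qquad i\in[B],\ \tau=\pm1,\tag{4}$$
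where $\theta_x$ is clipped to $[-1,1]$ if necessary.

*Correctness.* A simulator has to reconstruct each $\xi_i$, and its entries can be nonnegative only if $\xi_i\in[-1,1]^K$. Each run carries Fisher information $O(\kappa^2/(KB))$ about any one coordinate of any $\xi_i$, whichever secret is chosen. Appendix C turns these two observations into a proof.

### 4.2 Constant error: routing networks

The Hadamard circuit has logarithmic depth, which dilutes the gap. A constant gap calls for a computation of constant depth.

**Theorem 4.3.** *For every $\gamma\in(0,1)$ there are $\varepsilon=2^{-O(1/\gamma^2)}$ and $a_0$ with the following property. Let $a\ge a_0$ and $a^\gamma\le b\le a$. Then there is a channel $C$ with at most $a$ secrets and at most $a$ observables such that, under the uniform prior, every $\varepsilon$-tester for channels $D$ with at most $b$ observables needs at least $a^{1-\gamma}b$ runs.*

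*Parameters.* For this construction, put
$$L=\lceil10/\gamma\rceil,\quad Q=\lfloor a^{1/(L+3)}\rfloor,\quad K=Q^L,\quad B=b-1,\quad \Sigma=\{0,\dots,2Q-1\}.$$

*Instances.* The *positions* of level $\ell\in\{0,\dots,L\}$ form the set $\Sigma^\ell\times[Q]^{L-\ell}$, and different levels are regarded as disjoint. For a position $u$ of level $\ell<L$ and $d\in\Sigma$, let $u\cdot d$ be the position of level $\ell+1$ obtained by overwriting coordinate $\ell+1$ with $d$.

A *switch* is a set of $Q$ positions of level $\ell<L$ that differ only in coordinate $\ell+1$. A *routing* assigns distinct digits $d(u)\in\Sigma$ to the positions of each switch, uniformly and independently across switches. The map $u\mapsto u\cdot d(u)$ is injective. Iterating it leads each position to a *destination* in $\Sigma^L$.

An *instance* consists of $L$ independently routed copies of this network, together with bits $\beta_1(v),\dots,\beta_L(v)$ for each destination $v$. These tuples are independent of each other and of the routings. Each is uniform subject to having even parity in an *even instance*, and odd parity in an *odd instance*.

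A position $u$ of level $\ell$ in copy $p$ has *cells* $(p,u,j)$ for $\ell<j\le L+1$. If $u$ leads to $v$, the *content* $\sigma(c)$ of the cell $c=(p,u,j)$ is $v_j$ when $j\le L$, and $\beta_p(v)$ when $j=L+1$. Thus a position stores its remaining route and one bit. Cells of level $0$ are *visible*, and the others are *hidden*.

*The reference.* The observables are *tiles*, which produce or consume symbols at cells. Weights are $1$ unless specified. Symbols range over $\Sigma$, or over $\{0,1\}$ when $j=L+1$.

- A *source tile* $(c,\sigma)$ produces $\sigma$ at $c$.
- A *move tile* $(p,u,j,d,\sigma)$ is defined for $u$ of level $\ell<L$ and $\ell+2\le j\le L+1$. It consumes $\sigma$ at $(p,u,j)$, consumes $d$ at $(p,u,\ell+1)$ with weight $1/(L-\ell)$, and produces $\sigma$ at $(p,u\cdot d,j)$.
- A *check tile* $(v,\beta)$ is defined for $\beta\in\{0,1\}^L$ of even parity. It consumes $\beta_p$ at $(p,v,L+1)$ for every $p$.

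Take a Sylvester–Hadamard matrix of order in $(2Q,4Q]$, and keep $2Q$ nonconstant columns, indexed by $\Sigma$. For a uniformly random row $\omega$, the signs $\omega_\sigma$ are centered and orthonormal.

The secrets are the pairs $(c,\omega)$. For a tile $t$, define
$$M_{(c,\omega),t}=\begin{cases}\alpha(1+\omega_\sigma)&\text{if $t$ produces $\sigma$ at $c$ with weight $\alpha$,}\\ \alpha(1-\omega_\sigma)&\text{if $t$ consumes $\sigma$ at $c$ with weight $\alpha$,}\\ 0&\text{otherwise.}\end{cases}$$

For an even instance, let $S$ contain the move and check tiles that agree with the contents. Add the source tiles $(c,\sigma(c))$ at all positions that have no predecessor under the routing. At every cell, $S$ produces the content with total weight $1$ and consumes it with total weight $1$. Hence every entry of $M\mathbf 1_S$ equals $2$.

Let $q_t=\mathbb P(t\in S)$ for a random even instance. Taking expectations shows that
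$$C_{xt}=q_tM_{xt}/2$$
is a channel.

*The system under test.* For an instance, let $\theta(c,\omega)=1-\omega_{\sigma(c)}$ if $c$ is visible, and $\theta(c,\omega)=2$ otherwise. Take $B$ independent instances, either all even or all odd. Put $D_{xi}=\theta_i(x)/(4B)$ for $i\in[B]$, and give the remaining probability to an extra observable $\bot$.

*Correctness.* A simulator has to route the bits to their destinations and verify their parity. The tester learns nothing about that parity until it finds $L$ paths with a common destination. The proof is in Appendix D.

### 4.3 Comparison of the two constructions

The first construction gives the optimal dependence on $|\mathcal Y|$, $|\mathcal Z|$ and $\varepsilon$, up to logarithms, but needs $\varepsilon$ to be polylogarithmically small. The second keeps $\varepsilon$ constant and loses $\gamma$ in the exponent.

Both use at most $a$ secrets, so the frequentist method handles them with $O(ab/\varepsilon^2)$ runs. No learning method can do much better on these systems. Section 3 shows that adding more secrets makes the problem harder by at most logarithmic factors.

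## 5 Conclusion and future work

Under a fixed prior and with chosen-secret access, two systems can be compared against all gain functions with values in $[0,1]$ at a cost independent of the number of secrets. For small additive error, the optimal cost is $|\mathcal Y||\mathcal Z|/\varepsilon^2$ up to logarithmic factors.

These guarantees do not control multiplicative leakage, which can be dominated by rare events, and they are not uniform over priors. Two questions remain open:

- Algorithm 1 uses exhaustive search. Can a polynomial-time estimator attain its dependence on $\varepsilon$?
- At each fixed $\varepsilon$, is the exponent of $N$ strictly smaller than $2$? Theorem 4.3 shows only that it tends to $2$ as $\varepsilon\to0$.

## A Auxiliary results

Besides the scalar Hoeffding and Chernoff bounds, we use the following inequality.

**Proposition A.1** (Pinelis [20]). *Let $v_l$ be independent centered random vectors in a Euclidean space, with $\|v_l\|_2\le b_l$. Then, for $u>0$,*
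$$\mathbb P\Big(\big\|\textstyle\sum_lv_l\big\|_2\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_lb_l^2}\Big).$$

**Proof of Lemma 2.1.** We have $V_g(\pi,C)=\max_R\sum_x\pi_x\langle g(\cdot,x),(CR)_x\rangle$. For fixed $h$, the minimax theorem gives
$$\max_g\min_R\sum_x\pi_x\langle g(\cdot,x),(Dh)_x-(CR)_x\rangle=\tfrac12\min_RF(R,h).$$
This proves the first claim.

Post-processing does not increase $\ell_1$ distances. Hence $F(Rh,h)\le F(R,\mathrm{id})$, which gives $\Delta_k\le\Delta_{\{\mathrm{id}\}}$. If $k\ge|\mathcal Z|$, take $h$ injective, with left inverse $h'$. Then $F(Rh',\mathrm{id})\le F(R,h)$, which gives equality. Finally, (1) follows by minimizing over each column of $R$ separately. ∎

**Lemma A.2.** *Fix $\pi$ and $C$, and consider two distributions of $D$. Suppose that:*

- *under the first, $\Delta=0$ with probability at least $0.99$;*
- *under the second, $\Delta\ge\varepsilon$ with probability at least $2/3$;*
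- *for every deterministic adaptive strategy with $n$ runs, the two laws of the transcript are within total variation distance $0.05$.*

*Then no $\varepsilon$-tester uses at most $n$ runs.*

*Proof.* A tester would accept with probability at least $0.66$ in the first case and at most $5/9$ in the second. After conditioning on its random choices, the third assumption bounds the difference by $0.05$, a contradiction. ∎

**Lemma A.3.** *Let $L\ge1$ be an integer and $\eta=1/(2L^2)$. There are symmetric distributions $\nu_0$ on $[-1,1]$ and $\nu_1$ on $[-1,1]\cup\{\pm(1+\eta)\}$ whose moments agree up to order $L$, with $\nu_1(\{\pm(1+\eta)\})\ge3/4$.*

*Proof.* Let $x_l=\cos(l\pi/L)$ for $0\le l\le L$. Lagrange interpolation gives weights $w_l$ such that $p(1+\eta)=\sum_lw_lp(x_l)$ for all polynomials $p$ of degree at most $L$. In particular, $\sum_lw_l=1$.

The sign of $w_l$ is $(-1)^l=T_L(x_l)$, where $T_L$ is the Chebyshev polynomial. Therefore
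$$\sum_l|w_l|=T_L(1+\eta)\le\cosh(L\sqrt{2\eta})=\cosh1 .$$
The measures $\sum_{w_l>0}w_l\delta_{x_l}$ and $\delta_{1+\eta}+\sum_{w_l<0}|w_l|\delta_{x_l}$ have equal moments up to order $L$. Their common mass is at most $(1+\cosh1)/2<4/3$. Normalize and symmetrize them. ∎

## B Proofs of the upper bounds

### B.1 Proof of Theorem 3.1

Let $R^*$ minimize $F(\cdot,\mathrm{id})$. By the triangle inequality,
$$\hat\Delta\le\frac1{2m}\sum_i\|C_{x_i}R^*-D_{x_i}\|_1+\frac1{2m}\sum_i\big\|(\hat C_i-C_{x_i})R^*-(\hat D_i-D_{x_i})\big\|_1 .$$
The first term is an average of independent $[0,1]$-valued variables with mean $\Delta$. It exceeds $\Delta+\varepsilon/2$ with probability at most $e^{-m\varepsilon^2/2}\le e^{-3}$. By (2), the second term has mean at most $\varepsilon/12$, so it exceeds $\varepsilon/2$ with probability at most $1/6$.

For the other direction, let $g^*$ attain $\Delta_{\{\mathrm{id}\}}=\Delta$. Then
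$$\hat\Delta\ge\min_R\frac1m\sum_i\langle g^*(\cdot,x_i),\hat D_i-\hat C_iR\rangle .$$
The expression is affine in $R$, so its minimum is attained at one of the $|\mathcal Z|^{|\mathcal Y|}$ deterministic channels. For each of these, the summands are independent, lie in $[-1,1]$, and have mean at least $\Delta$. Hence
$$\mathbb P(\hat\Delta<\Delta-\varepsilon)\le|\mathcal Z|^{|\mathcal Y|}e^{-m\varepsilon^2/2}\le e^{-3}.$$
The total failure probability is at most $1/6+2e^{-3}<1/3$. ∎

### B.2 Proof of Theorem 3.2

*Bias.* The expectations of the levels telescope, so $\mathbb E\hat F(R,h)=\mathbb E\|\bar U_{2^J}\|_1$, with the secret drawn from $\pi$. By (2), this is within $\sqrt{2k/2^J}\le\varepsilon/2$ of $F(R,h)$.

Now fix a level $j$. Write $s=2^j$ and $m=n/s$, and let $\hat{\mathbb E}$ denote the average over its $m$ secrets. Since $2^J<16k/\varepsilon^2$, we have $m\ge t$.

*Second moments.* We claim that, except with probability $1/(9(J+1))$, all $R$ and $h$ satisfy
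$$\mathbb E\sum_w\psi_w^2\le\frac4s,\qquad \hat{\mathbb E}\sum_w\psi_w^2\le\frac{48}s.\tag{5}$$
For $j=0$ this follows from $\|U\|_2^2\le2$.

For $j\ge1$, put $T=(U'-U'')/2$, so that $|\psi_w|\le|T_w|$. Given the secret, $T$ is a sum of $s/2$ independent centered vectors of norm at most $2\sqrt2/s$. This gives $\mathbb E\|T\|_2^2\le4/s$.

Proposition A.1 gives $\mathbb P(s\|T\|_2^2/16\ge u)\le2e^{-2u}$, and hence $\mathbb E\exp(s\|T\|_2^2/16)\le3$. For fixed $R$ and $h$, Markov's inequality yields
$$\mathbb P\big(\hat{\mathbb E}\|T\|_2^2>48/s\big)\le(3e^{-3})^m\le e^{-t}.$$
The function $\hat{\mathbb E}\|T\|_2^2$ is convex in $R$, so it is maximized at a deterministic channel. A union bound over $k^{|\mathcal Y|}|\mathcal H|$ pairs proves the claim, because $k\le G+1$.

*Deviations.* For every real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$. Thus, for $\lambda>0$,
$$\mathbb E\exp\big(\pm\lambda\psi_w-\lambda^2\psi_w^2/2\big)\le\exp\big(\pm\lambda\mathbb E\psi_w+\lambda^2\mathbb E\psi_w^2/2\big).$$
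By independence and Markov's inequality, except with probability $2e^{-t}$,
$$|\hat{\mathbb E}\psi_w-\mathbb E\psi_w|\le\frac\lambda2\big(\hat{\mathbb E}\psi_w^2+\mathbb E\psi_w^2\big)+\frac t{\lambda m}.\tag{6}$$
Take $\lambda=\sqrt{kts/(26m)}$.

The variable $\psi_w$ depends on $R$ only through column $w$. On the grid there are therefore at most $k|\mathcal H|(G+1)^{|\mathcal Y|}$ instances of (6). They all hold except with probability $2/(9(J+1))$. Summing over $w$ and using (5), the deviation of the level is at most
$$\frac{26\lambda}s+\frac{kt}{\lambda m}=\sqrt{\frac{104\,kt}n}\le\frac\varepsilon{J+1}.$$

*Conclusion.* With probability at least $2/3$, these bounds hold at every level. Then $|\hat F-F|\le3\varepsilon/2$ for all $h$ and all grid channels $R$.

Any channel can be rounded to a grid channel by changing each entry by at most $1/G$. This changes $F$ by at most $k/G\le\varepsilon/2$. By Lemma 2.1, the output is within $\varepsilon$ of $\Delta_{\mathcal H}$.

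The algorithm makes $2(J+1)n$ runs, which gives the stated bound. The special cases are $\mathcal H=\{\mathrm{id}\}$ and $\mathcal H=\mathcal W^{\mathcal Z}$. ∎

## C Proof of Theorem 4.1

In (4), draw all $KB$ coordinates of $\xi_1,\dots,\xi_B$ independently, either all from $\nu_0$ or all from $\nu_1$ (Lemma A.3). We verify the assumptions of Lemma A.2.

Call $\xi\in\mathbb R^K$ *flat* if $\|\Phi_j\cdots\Phi_1\xi\|_\infty\le\Lambda$ for $1\le j\le d$. If $\xi$ has independent centered coordinates in $[-2,2]$, then orthogonality and Hoeffding's inequality give
$$\mathbb P(\xi\text{ is not flat})\le2dKe^{-\Lambda^2/8}\le e^{-2L}.\tag{7}$$

Define $r(\xi)$ by $r^0=\xi$ and $r^j=\kappa\Phi_j\cdots\Phi_1\xi$. Then $(Ar(\xi))_x=\theta_x(\xi)$ for every row $x$ of $A$. If $\xi$ is flat, then $\|r^j\|_\infty\le1/4$ for $j\ge1$, and no clipping occurs.

### C.1 Refinement under $\nu_0$

By (7), all the $\xi_i$ are flat with probability at least $0.99$. In that case $\|r(\xi_i)\|_\infty\le1$, so
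$$R_{(v,\pm),(i,\tau)}=\frac{1\pm\tau\,r_v(\xi_i)}{2B}$$
is a channel. Column $(i,\tau)$ of $CR$ equals $(1+\tau(Ar(\xi_i))_x)/(2B)$ on a row secret $x$, and $1/(2B)$ on a column secret. Thus $CR=D$.

### C.2 A gap under $\nu_1$

Let $\zeta_i(u)$ be the sign of $\xi_i(u)$ if $|\xi_i(u)|>1$, and $0$ otherwise. The vectors $\zeta_i$ also have independent centered coordinates.

The expected fraction of their coordinates that are zero is at most $1/4$. By Markov's inequality, it exceeds $5/6$ with probability at most $0.3$. Together with (7), this shows that with probability at least $2/3$ all the $\xi_i$ and $\zeta_i$ are flat and
$$\sum_i\|\zeta_i\|_1\ge KB/6 .$$
Assume this event, fix a column $(i,\tau)$, and drop the index $i$.

Let $\rho\ge0$, and put $f=C\rho-(\mathbf 1+\tau\theta(\xi))$ and $E=\|f\|_1$. Define $r_v=\tau(\rho_{v,+}-\rho_{v,-})/2$. The secret $v$ gives $(\rho_{v,+}+\rho_{v,-})/2=1+f_v$, and therefore
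$$|r_v|\le1+f_v.\tag{8}$$
A row secret $x$ gives
$$\tau\big(A(r-r(\xi))\big)_x=f_x-\sum_v|A_{xv}|f_v .$$
Each column of $A$ has $\ell_1$ norm at most $3$, so $\|A(r-r(\xi))\|_1\le3E$.

Let $\lambda^j=\Phi_j\cdots\Phi_1\zeta$, with $\lambda^0=\zeta$. Since $\Phi_j\lambda^j=\lambda^{j-1}$, every $\tilde r$ satisfies the telescoping identity
$$\kappa\langle\zeta,\tilde r^0\rangle=\langle\lambda^d,\tilde r^d\rangle-\sum_{j=2}^d\langle\lambda^j,\tilde r^j-\Phi_j\tilde r^{j-1}\rangle-\langle\lambda^1,\tilde r^1-\kappa\Phi_1\tilde r^0\rangle .$$
As $\zeta$ is flat and the forms in (3) have norm at most $3$, the right side is at most $3\Lambda\|A\tilde r\|_1$. Taking $\tilde r=r(\xi)-r$ gives
$$\kappa\langle\zeta,\xi-r^0\rangle\le9\Lambda E .$$

On the other hand, $\langle\zeta,\xi\rangle=(1+\eta)\|\zeta\|_1$, while (8) gives $\langle\zeta,r^0\rangle\le\|\zeta\|_1+E$. Hence $\kappa(\eta\|\zeta\|_1-E)\le9\Lambda E$, and
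$$E\ge\frac{\kappa\eta\|\zeta\|_1}{10\Lambda}.$$
Finally, sum over the columns in (1), using $|\mathcal X|=2(d+1)K\le2LK$:
$$2\Delta\ge\frac1{B|\mathcal X|}\sum_i\frac{\kappa\eta\|\zeta_i\|_1}{10\Lambda}\ge\frac{\kappa\eta}{120\Lambda L}=2\varepsilon .$$

### C.3 Indistinguishability

Fix a deterministic adaptive strategy with $n\le KB/(128\kappa^2)$ runs. We change the law of the coordinates from $\nu_0$ to $\nu_1$ one at a time.

Consider the step that changes $\xi_i(u)$, and condition on all other coordinates. Let $\xi'$ be $\xi_i$ with coordinate $u$ set to zero. By (7), it is flat except with probability $e^{-2L}$. Suppose it is flat.

Let $P_t$ be the law of the transcript when $\xi_i(u)=t\in[-2,2]$. No clipping occurs in block $i$, because $|\theta_x(\xi')|\le1/4$ and $2\kappa\le1/4$. The other blocks do not depend on $t$. Therefore
$$\frac{dP_t}{dP_0}=\prod_{l=1}^n(1+t\delta_l).$$
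Here
$$\delta_l=\frac{\tau\kappa\Phi_{xu}}{1+\tau\theta_x(\xi')}$$
if run $l$ uses a visible secret $x$ and returns $(i,\tau)$, and $\delta_l=0$ otherwise.

Under $P_0$, whichever secret is chosen,
$$\mathbb E[\delta_l\mid\text{past}]=0,\qquad \mathbb E[\delta_l^2\mid\text{past}]\le\frac{\kappa^2}{KB(1-1/16)}\le\mu:=\frac{2\kappa^2}{KB}.$$

Let $S_{j,l}$ be the elementary symmetric polynomial of degree $j$ in $\delta_1,\dots,\delta_l$. In the recursion $S_{j,l}=S_{j,l-1}+\delta_lS_{j-1,l-1}$, the two terms are orthogonal under $P_0$. By induction,
$$\mathbb E\,S_{j,n}^2\le\binom nj\mu^j\le64^{-j}.$$

The likelihood ratio is $\sum_jt^jS_{j,n}$. The moments of $\nu_0$ and $\nu_1$ agree for $j\le L$ and differ by at most $2\cdot2^j$ otherwise. The two mixtures of $P_t$ are thus within total variation distance
$$\sum_{j>L}2^j8^{-j}\le4^{-L}.$$
Over all $KB$ steps, the distance is at most $KB(4^{-L}+e^{-2L})<0.05$.

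By Lemma A.2, a tester needs more than $KB/(128\kappa^2)=\Omega(KB/(\varepsilon^2L^7))$ runs. Since $K=\Omega(a/L)$, $B\ge b/3$ and $L=O(\ln(ab))$, the theorem follows. ∎

## D Proof of Theorem 4.3

Asymptotics are for $a\to\infty$ with $\gamma$ fixed. There are at most $L(L+1)^22^LK$ cells. Hence there are $O(Q^{L+1})$ secrets and $O(Q^{L+2})$ tiles, and both numbers are eventually at most $a$. We again verify the assumptions of Lemma A.2.

### D.1 Refinement for even instances

The contents of a position of level $\ell$ are uniform on $\Sigma^{L-\ell}\times\{0,1\}$. If $\ell\ge1$, the position has no predecessor with probability $1/2$, independently of its contents. A check tile belongs to $S$ with probability $2^{1-L}$. It follows that $q_t\ge1/(4Q^2)$ for every tile, once $Q$ is large.

Let $S_i'$ be the set $S$ of instance $i$ without its source tiles of level $0$. Then $M\mathbf 1_{S_i'}=\theta_i$. Put
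$$R_{ti}=\frac{\mathbf 1[t\in S'_i]}{2Bq_t},$$
so that $(CR)_{xi}=\theta_i(x)/(4B)=D_{xi}$.

By the Chernoff bound, $\sum_iR_{ti}>1$ with probability at most $e^{-Bq_t/3}$. Since $Bq_t\ge a^{\gamma/2}$ for large $a$, with probability $1-o(1)$ this happens for no tile. Giving the remaining mass of each row to $\bot$ then makes $R$ a channel with $CR=D$.

### D.2 A gap for odd instances

Fix an odd instance and a nonnegative vector $\rho$ indexed by tiles. The columns of $M$ and $C$ span the same cone, so it suffices to bound
$$\mathrm{err}(c)=\mathbb E_\omega\,\big|(M\rho-\theta)(c,\omega)\big|$$
from below, in total over the cells.

Multiply the weights of each tile $t$ by $\rho_t$. At a cell $c$, let $P(c)$ and $U(c)$ be the total weights with which $\sigma(c)$ is produced and consumed. Let $W(c)$ be the total weight with which other symbols are consumed.

Suppose that $\mathrm{err}(c)\le\delta$. Averaging $M\rho-\theta$ against $1$ and against $\omega_{\sigma(c)}$ gives
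$$\begin{aligned}P+U+W&\le1+\delta,&U&\ge P+1-\delta&&\text{if $c$ is visible},\\ P+U+W&\le2+\delta,&U&\ge P-\delta&&\text{if $c$ is hidden}.\end{aligned}\tag{9}$$

Call $v$ a *meeting point* if, in every copy, some position of level $0$ leads to $v$. Fix a meeting point. Let $\delta$ be the largest error of a cell on its $L$ paths, and put $\delta_\ell=(2L+2)^\ell\delta$. We claim that every cell of level $\ell$ on these paths satisfies
$$U\ge1-\delta_\ell,\qquad W\le2\delta_\ell.\tag{10}$$

For $\ell=0$ this follows from (9). Suppose it holds at a position $u$ of level $\ell<L$ in copy $p$, and let $j\ge\ell+2$. The content $\sigma$ of $(p,u,j)$ is consumed only by the tiles $(p,u,j,d,\sigma)$. These therefore have total mass at least $1-\delta_\ell$ under $\rho$.

Those with $d\ne d(u)$ have total mass at most $(L-\ell)\,W(p,u,\ell+1)\le2L\delta_\ell$. Hence
$$P(p,u\cdot d(u),j)\ge1-(2L+1)\delta_\ell .$$
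The second line of (9) now gives (10) at level $\ell+1$.

At level $L$, only check tiles consume symbols. By (10), the check tiles at $v$ have total mass at least $1-\delta_L$. The true bits have odd parity, so each of these tiles consumes a wrong bit in some copy. Their total mass is therefore at most $2L\delta_L$. Consequently
$$\delta\ge\delta_*:=(2L+2)^{-L-1}.$$
Paths to distinct meeting points are disjoint. Thus $\sum_c\mathrm{err}(c)$ is at least $\delta_*$ times the number of meeting points.

In one copy, a given destination is reached from level $0$ with probability $K/(2Q)^L=2^{-L}$. The number of meeting points of an instance therefore has mean $2^LK\,2^{-L^2}$, and it is at most $K$. By Hoeffding's inequality, the $B$ instances have at least $BK2^{-L^2}$ meeting points in total with probability $1-o(1)$. On this event, (1) gives
$$2\Delta\ge\frac1{4B}\cdot\frac{BK2^{-L^2}\,\delta_*}{L(L+1)^22^LK}=:2\varepsilon .$$
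This $\varepsilon$ depends only on $L$ and equals $2^{-O(L^2)}$.

### D.3 Indistinguishability

A run on $(c,\omega)$ can be simulated as follows.

1. Choose $i\in[B]$ uniformly.
2. If $c$ is visible, *open* its position in instance $i$, that is, read the contents of all its cells.
3. Return $i$ with probability $\theta_i(c,\omega)/4$, and $\bot$ otherwise.

Consider a strategy with $n\le a^{1-\gamma}b$ runs. By the Chernoff bound, with probability $1-o(1)$ no instance is chosen more than $m=\lceil4a^{1-\gamma}\rceil$ times.

Introduce a third experiment, in which all the bits $\beta_p(v)$ are independent and uniform. Any $L-1$ bits of a tuple of prescribed parity are independent and uniform. By sampling bits only when they are opened, we can couple the three experiments so that they agree until a *collision* occurs. A collision means that, in some instance, positions leading to the same destination have been opened in all $L$ copies.

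In the third experiment, condition on everything opened so far, and open a new position. Its path is disjoint from the opened paths of the same copy and instance. At each level, its digit is uniform among the digits that opened paths have not used in that switch, and there are more than $Q$ of these. It therefore reaches any given destination with conditional probability at most $Q^{-L}=1/K$.

Hence the probability that $L$ of the first $m$ openings in an instance reach a given destination is at most $\binom mLK^{-L}$. Since $K=\Omega(a^{1-0.3\gamma})$ and $\gamma L\ge10$, a collision has probability at most
$$o(1)+B(2Q)^L(m/K)^L=o(1)+O\big(a^2\cdot a^{-0.7\gamma L}\big)=o(1).$$
The transcripts for even and odd instances are thus within total variation distance $o(1)$. Lemma A.2 completes the proof. ∎
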